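\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ux}{\underline x}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Cube-Root Gradient Complexity for Non-monotone\\ Continuous DR-submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonnegative DR-submodular function on a convex set $\C\subseteq[0,1]^n$, the optimal approximation ratio is $\frac{1-m}{4}$, where $m=\min_{x\in\C}\|x\|_\infty$. Boosting gradient ascent reaches this ratio within an additive error $\epsilon$ using $O(\epsilon^{-2})$ gradients. Frank--Wolfe methods use $O(\epsilon^{-1})$ exact gradients. We determine the exact-gradient complexity up to logarithmic factors: for an $L$-smooth objective and a set of diameter $D$, it is $\widetilde\Theta((LD^2/\epsilon)^{1/3})$. Our algorithm is deterministic and uses no function values. The lower bound holds for every fixed $m<1$, even for randomized algorithms that also see values. The main tool is a residual function, whose contribution to the objective pays for most of the discretization error. For stochastic gradients of variance $\sigma^2$, we give a second algorithm with complexity $O(\sqrt{LD^2/\epsilon}+\sigma^2D^2/\epsilon^2)$.
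\end{abstract}

\section{Introduction}
The cost of a first-order method is usually measured by the number of gradients it evaluates. For smooth convex problems this cost is well understood: momentum gives error $O(1/T^2)$ after $T$ gradients \citep{Nes}, and in high dimension nothing does better \citep{NY}. Less is known about non-convex problems in which only a fraction of the optimum can be guaranteed. Continuous DR-submodular maximization is a central example \citep{Bian}.

We study non-monotone objectives over a general convex set $\C\subseteq[0,1]^n$. Put $m=\min_{x\in\C}\|x\|_\infty$. The goal is a point $\hat x\in\C$ with
\begin{equation}\label{goal}
f(\hat x)\ge\frac{1-m}{4}\,\OPT-\epsilon .
\end{equation}
The ratio cannot be improved in subexponential time \citep{MF}. \citet[Section 4.1]{Zhang} attain \eqref{goal} in expectation with $O(1/\epsilon^2)$ stochastic gradients, by projected ascent on a non-oblivious function. Their estimator samples a point of a segment, so it has variance even when the oracle is exact. With exact gradients, the best bound known to us is the Frank--Wolfe bound $O(1/\epsilon)$ \citep{Du,MF}. This leaves the following question.

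\begin{center}
\emph{How many gradients are needed to reach the optimal ratio $\frac{1-m}{4}$?}
\end{center}

For exact gradients the answer is $\epsilon^{-1/3}$, up to logarithms. The error thus falls as $\widetilde O(1/T^3)$, faster than in smooth convex optimization. There is no contradiction, because the target is only a fraction of $\OPT$. Indeed, the error of a momentum step grows with the overlap between the current solution and the optimum. We show that this overlap also produces value beyond the target, which pays for most of the error.

\paragraph{Contributions} Let $f$ be $L$-smooth, let $D$ be the diameter of $\C$, and put $\kappa=LD^2/\epsilon\ge1$.
\begin{enumerate}
\item We give a deterministic algorithm that attains \eqref{goal} with $O(\kappa^{1/3}\log^4(10\kappa))$ exact gradients (Theorem~\ref{thm:exact}). The bound does not depend on $n$, $m$ or the size of the gradients.
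\item For each fixed $m<1$, every randomized algorithm needs $\Omega(\kappa^{1/3}/\log\kappa)$ value and gradient queries as $\kappa\to\infty$ (Theorem~\ref{thm:lower}).
\item Under the stochastic assumptions of \citet{Zhang}, we obtain error $LD^2/T^2+\sigma D/\sqrt T$ from $T$ queries in expectation (Theorem~\ref{thm:stoch}). This improves the smoothness term in their bound from order $T^{-1/2}$ to $T^{-2}$. The noise term is optimal.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Gradient complexity of the guarantee \eqref{goal} over general convex sets.}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Oracle}&\textbf{Complexity}\\
\midrule
\citet{PQA}&stochastic&$O(1/\epsilon^3)$\\
Boosting GA \citep{Zhang}&stochastic or exact&$O(1/\epsilon^2)$\\
Frank--Wolfe \citep{Du,MF}&exact&$O(1/\epsilon)$\\
\midrule
Theorem~\ref{thm:exact}&exact&$\widetilde O(\kappa^{1/3})$\\
Theorem~\ref{thm:stoch}&stochastic&$O(\sqrt\kappa+\sigma^2D^2/\epsilon^2)$\\
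Theorem~\ref{thm:lower} (lower bound)&exact, with values&$\widetilde\Omega(\kappa^{1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
\paragraph{Non-monotone Maximization} \citet{Durr} obtained the ratio $\frac{1-m}{3\sqrt3}$ over general convex sets. \citet{Du} raised it to $\frac{1-m}4$, and \citet{MF} proved optimality. \citet{PA} extended boosting to upper-linearizable functions. For down-closed sets, \citet{AD} recently obtained the ratio $2\sqrt3-3$, and \citet{Chen} characterized the optimal ratio. These last two results concern a narrower class of constraints and do not determine the dependence on $\epsilon$ in \eqref{goal}.

\paragraph{Structural Tools} We use continuous forms of the sampling inequality of \citet{FMV} and of the $\ell_\infty$ bound of \citet{FNS}. The probabilistic sum $\oplus$ is used as in \citet{BF}. Partial minimization, which defines our residual function, is a classical operation on submodular functions \citep{Fuj}. Our doubling of capacities resembles the congestion balancing of \citet{BPS}.

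\paragraph{Acceleration} \citet{Lan} proved the convex analogue of Theorem~\ref{thm:stoch}. Our stochastic algorithm borrows the Poisson clock of continuized acceleration \citep{Even}, which \citet{WW} applied to quasar-convex functions. We combine it with a Frank--Wolfe potential of the kind used by \citet{Du}. \citet{GKSS} use a Poisson process for a different purpose, namely to schedule swaps in a matroid.

\paragraph{Lower Bounds} Our hard instance builds on the directed-cut examples and the smoothing argument of \citet{Von}, also used by \citet{MF}. We add a path in a tree that can be discovered only a few levels at a time, in the spirit of the chain constructions of \citet{NY}. \citet{LLV} proved polynomial lower bounds on adaptive rounds near the ratio $1-1/e$ for monotone set functions.

\section{Preliminaries}
\subsection{Continuous Submodularity}
Vector inequalities, products $\odot$, minima $\wedge$ and maxima $\vee$ are coordinatewise. A differentiable function is \emph{DR-submodular} if $x\le z$ implies $\nabla f(x)\ge\nabla f(z)$. Such a function is \emph{up-concave}, that is, concave along nonnegative directions. In particular,
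\begin{equation}\label{tangent}
\ip{\nabla f(z)}{z-x}\le f(z)-f(x)\le\ip{\nabla f(x)}{z-x}\qquad(x\le z).
\end{equation}

\begin{assumption}\label{ass}
The function $f:[0,1]^n\to\mathbb R_+$ is DR-submodular, and $\nabla f$ is $L$-Lipschitz in the Euclidean norm. The set $\C\subseteq[0,1]^n$ is compact and convex, with diameter $D$.
\end{assumption}

\subsection{Notations and Concepts}
\textbf{Distinguished points:} We fix $\ux\in\C$ with $\|\ux\|_\infty=m$ and a maximizer $y\in\C$, so that $\OPT=f(y)$. We exclude trivial cases by assuming $m<1$ and $L,D>0$.

\noindent\textbf{Gradients:} Write $g=\nabla f$, $g^+=g\vee0$ and $g^-=(-g)\vee0$. Then $g^+$ is nonincreasing and $g^-$ is nondecreasing.

\noindent\textbf{Oracles:} Queries may be made anywhere in $[0,1]^n$. An exact oracle returns $g(x)$. A stochastic oracle returns $\widetilde g(x)$ which, given the past, has mean $g(x)$ and satisfies $\E\|\widetilde g(x)-g(x)\|^2\le\sigma^2$.

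\section{Derivation of the Residual Function}\label{sec:res}
\subsection{The Residual Function and Its Properties}
Let $x\oplus z=x+z-x\odot z$. We define the \emph{residual function}
\[
r(x)=\min_{0\le z\le y}f(x\oplus z).
\]
It is the value of $x$ that survives the most harmful part of the optimum. It appears only in the analysis.

\begin{lemma}[Proof in Appendix~\ref{app:res}]\label{lem:r}
The function $r$ is nonnegative and up-concave, and
\[
r(x)\le f(x)-\ip{g^-(x)}{(\one-x)\odot y}\le f(x).
\]
\end{lemma}

We first explain informally why $r$ is useful. Start at $x=\ux/2$ at time $\theta=m/2$, and move with velocity $v\in\C$. Then $x\le\theta\one$. With $R=1-\theta$,
\[
\frac{d}{d\theta}\frac{f(x)}R=\frac{\ip{g^+(x)}v}R+\frac{f(x)-R\ip{g^-(x)}v}{R^2}.
\]
One can check that $R\cdot\OPT\le\ip{g^+(x)}y+r(x)$. By Lemma~\ref{lem:r}, the derivative at $v=y$ is then at least $\OPT+\theta r(x)/R^2$. After time $1/2$ we have $R=\frac{1-m}2$, so the first summand alone gives the ratio $\frac{1-m}4$. The second summand is a surplus. Errors that are small multiples of $r$ can be charged to it.

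Our algorithm evaluates gradients slightly ahead of its position. It therefore needs the following version of the comparison with $\OPT$.

\begin{lemma}[Proof in Appendix~\ref{app:res}]\label{lem:cut}
Let $0<\theta<1$, $R=1-\theta$ and $0<p\le1/6$. Suppose that $0\le x\le q\le\theta\one$ and $q\le Z\le q+2pR\one$. Put $k=\one\wedge(2x/\theta)$. There are a vector $0\le\gamma\le g^+(q)$ and a number $B\ge0$ such that
\begin{gather*}
R\cdot\OPT\le\ip\gamma{(y-k)^+}+(1+3p)(r(Z)+B),\\
\ip\gamma q\le(1+3p)r(Z),\qquad B\le\min\{\ip{g^+(Z)}{y\wedge k},\ 2r(Z)/\theta\}.
\end{gather*}
\end{lemma}

\subsection{Merging Two Increments}
We will build two increments $U$ and $W$ along separate paths. The next lemma adds them without any use of smoothness.

\begin{lemma}[Proof in Appendix~\ref{app:res}]\label{lem:merge}
Let $\theta,\eta,p\in(0,1)$ and $x,U,W\ge0$, with $x+U\le\theta\one$ and $W\le\eta(1-\theta)\one$. Then
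\[
\frac{f(x+pU+pW)}{1-p\eta}\ge f(x)+p\big[f(x+U)-f(x)\big]+p(1-p)\big[f(x+W)-(1-\eta)f(x)\big].
\]
\end{lemma}

\section{Applications}\label{sec:app}
\subsection{Offline Optimization with Exact Gradients}
The method has polylogarithmically many stages. A stage (Algorithm~\ref{alg:stage}) chooses directions $v_t\in\C$ and divides each between two paths. The first path receives a momentum part $u_t$ and a part $s_t$ limited by the mass already on that path. When this limit binds in a coordinate, the mass there at least doubles. The second path receives the rest of $v_t$. It counts positive gains only on a part $e_t$ that is bounded by a multiple of $x$.

\begin{algorithm}[h]
\caption{$\mathrm{Stage}(x,\theta,H)$, with parameters $p$ and $N$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Set $\eta=H/(1-\theta)$, $\alpha=(1-p)(1-\eta)$, $k=\one\wedge(2x/\theta)$ and $U_0=W_0=u_0=0$.
\FOR{$t=1,\dots,N$}
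\STATE Set $\delta_t=\frac{2H(N+1-t)}{N(N+1)}$.
\STATE Query $w_t=g(x+3U_{t-1})$, $a_t=g^+(x+W_{t-1}+Hk)$ and $b_t=g^-(x+W_{t-1})$.
\STATE Let $(v_t,u_t,s_t,e_t)$ maximize
\[
\ip{w_t}{u+s}+\alpha\ip{a_t}e-\alpha\ip{b_t}v-\tfrac{L\delta_t}2\|u-u_{t-1}\|^2
\]
over $v\in\C$ and $u,s,e\ge0$, subject to
\[
u+s+e\le v,\qquad e\le k,\qquad\delta_ts\le U_{t-1},\qquad u_i=0\text{ whenever }k_i=1.
\]
\STATE Set $U_t=U_{t-1}+\delta_t(u_t+s_t)$ and $W_t=W_{t-1}+\delta_t(v_t-u_t-s_t)$.
\ENDFOR
\RETURN $x+p(U_N+W_N)$
\end{algorithmic}
\end{algorithm}

Put
\[
\ell_N=4+3\log_2N,\qquad\mathcal E_N=\frac{2\ell_NLD^2}{pN^3}.
\]

\begin{lemma}[Proof in Appendix~\ref{app:stage}]\label{lem:stage}
Let $0<\theta<1$, $R=1-\theta$, $0<p\le1/100$ and $N\ge2/p$. Suppose that $\ux/2\le x\le\theta\one$ and $0<H\le\frac p2\min\{\theta,R\}$. Let $x'$ be the output of Algorithm~\ref{alg:stage}, and put $h=pH$, $\rho=r(x)/R$ and $\rho'=r(x')/(R-h)$. Then $x'-x\in h\C$, $\rho'\ge\rho$, and
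\[
\frac{f(x')}{R-h}\ge\frac{f(x)}R+h\Big[\OPT-\frac{\mathcal E_N}R+\Big(\theta-\frac{22p}\theta\Big)\rho\Big]-3H\Big(1+\frac{16p}\theta\Big)(\rho'-\rho).
\]
\end{lemma}

Algorithm~\ref{alg:main} takes short stages near both ends of the time interval. The terms in $\rho$ then have a nonnegative sum, up to a negligible amount.

\begin{algorithm}[h]
\caption{Two-Path Ascent}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $v\in\C$ maximize $\ip{g(\ux)}{v-\ux}$. If the maximum is at least $LD^2$, \textbf{return} $v$.
\STATE Set $\xi=\epsilon/(10LD^2)$, $\Lambda=\ln(1/\xi)$ and $p=1/(3000\Lambda)$.
\STATE Let $N$ be the least integer with $N\ge2/p$ and $\mathcal E_N\le\epsilon$.
\STATE Set $x_0=\ux/2$, $c_0=\xi^2$ and $j=0$.
\WHILE{$c_j<1/2-\xi$}
\STATE Set $H_j=pc_j(1/2-c_j)$ and $x_{j+1}=\mathrm{Stage}(x_j,\,m/2+c_j,\,H_j)$.
\STATE Set $c_{j+1}=c_j+pH_j$ and $j\leftarrow j+1$.
\ENDWHILE
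\RETURN $x_j+(1/2-c_j+c_0)\ux$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:exact}]\label{thm:exact}
Let Assumption~\ref{ass} hold and let $\kappa=LD^2/\epsilon\ge1$. Algorithm~\ref{alg:main} makes $O(\kappa^{1/3}\log^4(10\kappa))$ exact gradient queries and returns $\hat x\in\C$ with
\[
f(\hat x)\ge\frac{1-m}4\,\OPT-\epsilon .
\]
The implied constant is absolute.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:exact} counts gradient queries, some of which lie outside $\C$. Each inner step maximizes a concave quadratic subject to $v\in\C$ and $O(n)$ linear constraints. This is a convex program, but it may cost more than one projection. We have not optimized constants or logarithms.
\end{remark}

\subsection{Offline Optimization with Stochastic Gradients}
For a noisy oracle we use a different method. Like boosting gradient ascent, it makes one feasible query and one projection per step.

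\begin{algorithm}[h]
\caption{Continuized Ascent}\label{alg:stoch}
\begin{algorithmic}[1]
\STATE Set $h=1/T$, $\lambda=Lh^2/2+\sigma\sqrt h/D$, $v=\ux$ and $X=h\ux$.
\STATE Draw the points $t_1<\dots<t_M$ of a Poisson process of rate $T$ on $(h,1]$. Set $t_0=h$ and $t_{M+1}=1$.
\FOR{$j=0,\dots,M$}
\STATE Set $G=\frac{1+t_j}4\,\widetilde g\big(\frac{\ux+X}{1+t_j}\big)$, and let $v'$ be the projection of $v+hG/\lambda$ onto $\C$.
\STATE Set $X\leftarrow X+h(v'-v)+(t_{j+1}-t_j)v'$ and $v\leftarrow v'$.
\ENDFOR
\RETURN $(\ux+X)/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:stoch}]\label{thm:stoch}
Let Assumption~\ref{ass} hold and let $T\ge1$. Algorithm~\ref{alg:stoch} makes $T$ stochastic queries in expectation, all in $\C$, and returns $\hat x\in\C$ with
\[
\E f(\hat x)\ge\frac{1-m}4\,\OPT-\frac{LD^2}{T^2}-\frac{\sigma D}{\sqrt T}.
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
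\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
For each $m\in[0,1)$ there is $c_m>0$ with the following property. For every $T\ge2$ there are a dimension $n$, a polytope $\C$ with $\min_{x\in\C}\|x\|_\infty=m$, and a finite family of functions satisfying Assumption~\ref{ass} with a common $L$. Every randomized algorithm that makes $T$ exact value-and-gradient queries in $[0,1]^n$ and returns $\hat x\in\C$ satisfies, on some member of the family,
\[
\E f(\hat x)\le\frac{1-m}4\,\OPT-c_m\frac{LD^2}{(T\log T)^3}.
\]
\end{theorem}

\begin{remark}
A standard example shows that the noise term of Theorem~\ref{thm:stoch} is also necessary. Let $\C=\{x\in\mathbb R_+^{16}:\sum_ix_i\le1\}$ and $f(x)=\beta x_I$, where $I$ is uniform and $\beta=\sigma/(4\sqrt T)$. The oracle returns $16T\nabla f$ with probability $1/(16T)$, and $0$ otherwise. Its variance is at most $\sigma^2$. With $T$ queries in expectation, some answer is nonzero with probability at most $1/16$. If none is, the output is independent of $I$. Hence $\E f(\hat x)\le\beta/8=\OPT/4-\sigma/(32\sqrt T)$.
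\end{remark}

\section{Conclusion}
Reaching the ratio $\frac{1-m}4$ over general convex sets takes $\widetilde\Theta((LD^2/\epsilon)^{1/3})$ exact gradients. With noise, our bound is optimal in the worst case whenever $\sigma^2D^2/\epsilon^2\ge\sqrt{LD^2/\epsilon}$. We have not determined the complexity for smaller positive noise, nor the exact logarithmic factors.

\appendix
\section{Technical Lemmas}
\begin{lemma}\label{lem:basic}
Let $\phi\ge0$ be up-concave on the cube. Let $x$ and $x+d$ lie in the cube, with $d\ge0$, and let $\eta\in(0,1]$.
\begin{enumerate}
\item[(i)] If $d\le\eta(\one-x)$, then $\phi(x+d)\ge(1-\eta)\phi(x)$.
\item[(ii)] If $d\le\eta x$, then $\phi(x+d)\le(1+\eta)\phi(x)$.
\item[(iii)] The objective satisfies $\ip{g^+(x)}x\le f(x)$ and $\ip{g^-(x)}{\one-x}\le f(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use concavity on the segment from $x$ to $x+d/\eta$. For (ii), use it on the segment from $x-d/\eta$ to $x+d$. In both cases, drop the nonnegative value at the auxiliary endpoint. For (iii), lower to $0$ the coordinates with $g_i(x)>0$, or raise to $1$ those with $g_i(x)<0$. Then apply \eqref{tangent} and $f\ge0$.
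\end{proof}

\section{Proofs in Section~\ref{sec:res}}\label{app:res}
\subsection{Proof of Lemma~\ref{lem:r}}
For fixed $z$, the function $x\mapsto f(x\oplus z)=f(z+(\one-z)\odot x)$ is nonnegative and up-concave. A minimum of such functions has both properties. For the inequality, take $z_i=y_i$ if $g_i(x)<0$ and $z_i=0$ otherwise, and apply \eqref{tangent}.\qed

\subsection{Proof of Lemma~\ref{lem:cut}}
Let $z$ attain the minimum in $r(Z)$. Put
\[
z'=z\vee(y\wedge k),\qquad\gamma=g^+(q\oplus z),\qquad B=\ip{g^+(Z\oplus z)}{y\wedge k}.
\]
Since $g^+$ is nonincreasing, $\gamma\le g^+(q)$ and $B\le\ip{g^+(Z)}{y\wedge k}$. Since $k\le\frac2\theta(Z\oplus z)$, Lemma~\ref{lem:basic}(iii) gives $B\le2r(Z)/\theta$.

We have $Z-q\le2p(\one-q)$ and $(1-2p)^{-1}\le1+3p$. Applying Lemma~\ref{lem:basic}(i) to $f(\cdot\oplus\zeta)$ gives
\begin{equation}\label{shift}
f(q\oplus\zeta)\le(1+3p)f(Z\oplus\zeta)\qquad(\zeta\in[0,1]^n).
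\end{equation}
With Lemma~\ref{lem:basic}(iii), this yields $\ip\gamma q\le f(q\oplus z)\le(1+3p)r(Z)$.

Next, $q\oplus y-y\le\theta(\one-y)$, so $f(q\oplus y)\ge R\cdot\OPT$. Also $0\le y-z'\le(y-k)^+$ and $0\le z'-z\le y\wedge k$. By \eqref{tangent} and DR-submodularity,
\[
f(q\oplus y)\le f(q\oplus z')+\ip\gamma{(y-k)^+},\qquad f(Z\oplus z')\le r(Z)+B.
\]
Combining these with \eqref{shift} for $\zeta=z'$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:merge}}
Concavity along $U$ and then along $W$ gives
\[
f(x+pU+pW)\ge(1-p)^2f(x)+p(1-p)\big[f(x+U)+f(x+W)\big]+p^2f(x+U+W).
\]
Put $\beta=f(x+W)-(1-\eta)f(x)$. By Lemma~\ref{lem:basic}(i), $\beta\ge0$ and $f(x+U+W)\ge(1-\eta)f(x+U)$. The right side above is therefore at least
\[
(1-p\eta)\big[(1-p)f(x)+pf(x+U)\big]+p(1-p)\beta .
\]
Divide by $1-p\eta$ and use $\beta\ge0$.\qed

\section{Proofs in Section~\ref{sec:app}}
\subsection{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
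Write $U=U_N$ and $W=W_N$. The steps $\delta_t$ decrease, sum to $H$, and satisfy $\delta_1\le2H/N\le pH$. Both $U_t$ and $W_t$ are nondecreasing, and $U+W=\sum_t\delta_tv_t\in H\C$. Thus $x'-x\in h\C$. Lemma~\ref{lem:basic}(i) gives $r(x')\ge(1-h/R)r(x)$, that is, $\rho'\ge\rho$. Define
\[
q=x+3U,\qquad Z=x+3(U+W)+Hk,\qquad\hat y=(y-k)^+ .
\]
The vector $U$ is supported on coordinates with $x_i<\theta/2$, and $3H\le\theta/2$. Hence $q\le\theta\one$. Also $0\le Z-q\le4H\one\le2pR\one$. So Lemma~\ref{lem:cut} applies, and all queries lie in the cube. Since $x\ge\ux/2$, we have $k\ge\ux$, and therefore $\|\hat y\|\le\|y-\ux\|\le D$. Finally, put
\[
G=\sum_{t=1}^N\delta_t\big(\ip{a_t}{e_t}-\ip{b_t}{v_t-y}\big).
\]
We first analyze the two paths separately.

\begin{lemma}\label{lem:W}
We have $f(x+W)-(1-\eta)f(x)\ge(1-\eta)\big[G+\eta(1-p)r(x)\big]$.
\end{lemma}
\begin{proof}
Let $z_t=x+W_t$ and $b=b_{N+1}=g^-(z_N)$. Move from $z_{t-1}$ to $z_t$ in two parts. First add $\delta_te_t$ on the coordinates where $a_t$ is positive. This move stays below $z_{t-1}+Hk$, so it gains at least $\delta_t\ip{a_t}{e_t}$. The remaining increment lies between $0$ and $\delta_tv_t$. By \eqref{tangent}, it gains at least $-\delta_t\ip{b_{t+1}}{v_t}$.

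Since $0\le b_t\le b_{t+1}\le b$,
\[
\ip{b_{t+1}}{v_t}\le\ip{b_t}{v_t-y}+\ip by+\ip{b_{t+1}-b_t}{\one-y}.
\]
Summing over $t$ and using $\delta_t\le pH$ on the last term, we get
\[
f(z_N)-f(x)\ge G-H\ip b{(1-p)y+p\one}.
\]
Now $\one-z_N\ge(R-H)\one$. Lemmas~\ref{lem:r} and~\ref{lem:basic}(iii) give
\[
(R-H)\ip b{(1-p)y+p\one}\le f(z_N)-(1-p)r(z_N).
\]
Substitute this, use $H/(R-H)=\eta/(1-\eta)$, and multiply by $1-\eta$. The result is
\[
f(z_N)-(1-\eta)f(x)\ge(1-\eta)G+\eta(1-p)r(z_N).
\]
Finally, $r(z_N)\ge(1-\eta)r(x)$ by Lemma~\ref{lem:basic}(i).
\end{proof}

The next lemma is the source of the exponent $3$.

\begin{lemma}\label{lem:U}
For every vector $0\le\gamma\le g^+(q)$,
\[
f(x+U)-f(x)+\alpha G\ge H\big[\ip\gamma{\hat y}+\alpha\ip{g^+(Z)}{y\wedge k}-p\ip\gamma U-\mathcal E_N\big].
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the gain along the first path.} Let $q_t=x+3U_{t-1}$ and $o_t=(u_t-u_{t-1})^+$. Both $\delta_tu_{t-1}$ and $\delta_ts_t$ are at most $U_{t-1}$. Hence $x+U_t-\delta_to_t\le q_t$. Moving from $x+U_{t-1}$ to this point gains at least $\delta_t\ip{w_t}{u_t+s_t-o_t}$. By DR-submodularity, adding $\delta_to_t$ then gains at least $f(q_t+\delta_to_t)-f(q_t)$. Smoothness gives
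\[
f(x+U_t)-f(x+U_{t-1})\ge\delta_t\ip{w_t}{u_t+s_t}-\tfrac{L\delta_t^2}2\|u_t-u_{t-1}\|^2 .
\]
Put $P_t=L\delta_t(u_t-u_{t-1})$. Then
\[
\delta_t\ip{P_t}{u_t}=\tfrac{L\delta_t^2}2\big(\|u_t-u_{t-1}\|^2+\|u_t\|^2-\|u_{t-1}\|^2\big).
\]
Since $u_0=0$ and the steps decrease, $\sum_t\delta_t^2(\|u_t\|^2-\|u_{t-1}\|^2)\ge0$. Therefore
\begin{equation}\label{gainU}
f(x+U)-f(x)\ge\sum_t\delta_t\big(\ip{w_t}{u_t+s_t}-\ip{P_t}{u_t}\big).
\end{equation}

\emph{Step 2: optimality of each step.} Call step $t$ \emph{blocked} in coordinate $i$ if
\[
\delta_ts_{t,i}=U_{t-1,i}<\delta_t\hat y_i .
\]
Let $\bar u_t,\bar s_t\ge0$ satisfy $\bar u_t+\bar s_t\le\hat y$, with $\bar s_{t,i}=0$ in every blocked coordinate. A maximizer of a concave program remains a maximizer when inactive inequalities are deleted. Delete the inactive inequalities among $\delta_ts\le U_{t-1}$. Since $\hat y_i=0$ whenever $k_i=1$, the point $(y,\bar u_t,\bar s_t,y\wedge k)$ is then feasible. The first-order optimality condition reads
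\begin{multline*}
\ip{w_t}{u_t+s_t}-\ip{P_t}{u_t}+\alpha\ip{a_t}{e_t}-\alpha\ip{b_t}{v_t-y}\\
\ge\ip{w_t-P_t}{\bar u_t}+\ip{w_t}{\bar s_t}+\alpha\ip{a_t}{y\wedge k}.
\end{multline*}
We have $a_t\ge g^+(Z)$ and $\|\hat y\|\le D$. By \eqref{gainU}, it suffices to choose $\bar u_t$ and $\bar s_t$ so that, in each coordinate $i$,
\begin{equation}\label{coord}
H\gamma_i\hat y_i-\sum_t\delta_t\big[(w_{t,i}-P_{t,i})\bar u_{t,i}+w_{t,i}\bar s_{t,i}\big]\le H\Big[p\gamma_iU_i+\frac{2\ell_NL\hat y_i^2}{pN^3}\Big].
\end{equation}

\emph{Step 3: one coordinate.} Drop the index $i$, and call the left side of \eqref{coord} the loss. If $\hat y=0$ or $\gamma<L\hat y/N^3$, take $\bar u_t=\bar s_t=0$. The loss is then at most $HL\hat y^2/N^3$. Otherwise $\gamma\ge L\hat y/N^3>0$, and $w_t\ge\gamma$ for all $t$ because $q_t\le q$. We compare two choices.

In the first choice, $\bar u_t=\hat y$ and $\bar s_t=0$ for all $t$. With $\delta_{N+1}=0$, we have $\delta_t^2-\delta_{t+1}^2\le4H\delta_t/N^2$. The loss is at most
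\begin{equation}\label{light}
\hat y\sum_t\delta_tP_t=L\hat y\sum_t(\delta_t^2-\delta_{t+1}^2)u_t\le\frac{4HLU\hat y}{N^2}.
\end{equation}

In the second choice, take $(\bar u_t,\bar s_t)=(0,\hat y)$ at unblocked steps. These steps cause no loss. At a blocked step, take $(\hat y,0)$ if $LU_t<\gamma$, and $(0,0)$ otherwise. Since $P_t\le L\delta_tu_t\le LU_t$, such a step loses at most $\delta_1\hat y\min\{\gamma,LU_t\}$.

At a blocked step, $U_t\ge2U_{t-1}$ and $U_{t-1}<\hat y$. By the doubling, the values $LU_t<\gamma$ at blocked steps sum to at most $2\gamma$. At all other blocked steps except possibly the last, $\gamma/L\le U_t<\hat y$. So there are at most $2+\log_2(L\hat y/\gamma)\le2+3\log_2N$ of them. The loss is therefore at most
\begin{equation}\label{heavy}
\delta_1\ell_N\gamma\hat y\le\frac{2H\ell_N\gamma\hat y}N .
\end{equation}

The smaller of \eqref{light} and \eqref{heavy} is at most their geometric mean, which equals
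\[
2H\sqrt{p\gamma U\cdot\frac{2\ell_NL\hat y^2}{pN^3}}.
\]
The inequality of arithmetic and geometric means now gives \eqref{coord}.
\end{proof}

We can now prove Lemma~\ref{lem:stage}. Since $\eta\le p/2$, we have $\alpha\ge1-2p$ and $\alpha(1-p)\ge1-3p$. Lemmas~\ref{lem:merge} and~\ref{lem:W} give
\begin{equation}\label{combine}
\frac{f(x')}{R-h}\ge\frac{f(x)}R+\frac hR\Big[\frac{f(x+U)-f(x)+\alpha G}H+(1-3p)\rho\Big].
\end{equation}
Take $\gamma$ and $B$ from Lemma~\ref{lem:cut}. Then $\ip\gamma U\le\ip\gamma q/3\le r(Z)$. By Lemmas~\ref{lem:U} and~\ref{lem:cut},
\begin{align*}
\frac{f(x+U)-f(x)+\alpha G}H&\ge R\cdot\OPT-(1+4p)r(Z)-5pB-\mathcal E_N\\
&\ge R\cdot\OPT-(1+14p/\theta)r(Z)-\mathcal E_N .
\end{align*}
Since $Hk\le px$, Lemma~\ref{lem:basic}(ii) and concavity along $U+W$ give
\[
\frac{r(Z)}{1+p}\le r(x+3(U+W))\le r(x)+\frac3p\big(r(x')-r(x)\big)\le R\Big[\rho+\frac3p(\rho'-\rho)\Big].
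\]
Put $A=1+16p/\theta$, so that $(1+p)(1+14p/\theta)\le A$. Substituting in \eqref{combine} yields
\[
\frac{f(x')}{R-h}\ge\frac{f(x)}R+h\Big[\OPT-\frac{\mathcal E_N}R+\Big(\frac{1-3p}R-A\Big)\rho\Big]-3AH(\rho'-\rho).
\]
Finally, $1/R\ge1+\theta$ implies $(1-3p)/R-A\ge\theta-22p/\theta$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\emph{The initial test.} Let $\Gamma$ be the maximum in line~1. Smoothness gives
\[
\OPT\le f(\ux)+\Gamma+LD^2/2,\qquad f(v)\ge f(\ux)+\Gamma-LD^2/2 .
\]
If $\Gamma\ge LD^2$, then $f(v)\ge\OPT/3$ and we are done. So we may assume
\begin{equation}\label{scale}
\OPT\le f(\ux)+\tfrac32LD^2 .
\end{equation}

\emph{Number of queries.} Let $J$ be the number of stages. Put
\[
\tau_j=\tfrac12-c_j,\qquad h_j=p^2c_j\tau_j,\qquad\mu=\tfrac{1-m}2,\qquad\theta_j=\tfrac m2+c_j,\qquad R_j=1-\theta_j=\mu+\tau_j .
\]
While $c_j\le1/4$, each stage multiplies $c_j$ by at least $1+p^2/4$. Afterwards each stage multiplies $\tau_j$ by at most $1-p^2/4$. Hence $J=O(\Lambda/p^2)=O(\Lambda^3)$. Also $N=O(\kappa^{1/3}\Lambda)$. The algorithm makes $1+3NJ=O(\kappa^{1/3}\Lambda^4)$ queries, and $\Lambda=\ln(10\kappa)$. We record that $\xi\le1/10$, $c_{j+1}\le2c_j$, $\tau_{j+1}\ge\tau_j/2$ and $\xi/2\le\tau_J\le\xi$.

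\emph{Summing the stages.} By induction, $x_j\in\ux/2+(c_j-c_0)\C$. Hence $\ux/2\le x_j\le\theta_j\one$, and Lemma~\ref{lem:stage} applies to every stage. Put $\psi_j=f(x_j)/R_j$ and $\rho_j=r(x_j)/R_j$. The sequence $\rho_j$ is nonnegative and nondecreasing. Since $\theta_j\ge c_j$ and $H_j(1+16p/\theta_j)\le p\tau_j$,
\begin{equation}\label{rec}
\psi_{j+1}-\psi_j\ge h_j\Big(\OPT-\frac{\mathcal E_N}\mu\Big)+h_j\Big(c_j-\frac{22p}{c_j}\Big)\rho_j-3p\tau_j(\rho_{j+1}-\rho_j).
\end{equation}
Let $M_j=\sum_{i=j}^{J-1}h_i(c_i-22p/c_i)$ for $0\le j\le J$. From $c_{i+1}\le2c_i$ we get
\[
\sum_{i=j}^{J-1}h_ic_i\ge\frac{c_J^2-c_j^2}3\ge\frac{\tau_j}6-\xi,\qquad\sum_{i=j}^{J-1}\frac{h_i}{c_i}\le2\ln\frac1{2c_j}\le10\Lambda\tau_j .
\]
The last inequality bounds the convex function $\ln\frac1{2c}$ by its chord on $[\xi^2,\frac12]$. Since $220p\Lambda\le1/12$, we have $M_j\ge\tau_j/12-\xi$. In particular, $M_0\ge-\xi$ and $M_{j+1}-3p\tau_j\ge-\xi$. By summation by parts, the last two terms of \eqref{rec} sum to
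\[
M_0\rho_0+\sum_{j=0}^{J-1}(M_{j+1}-3p\tau_j)(\rho_{j+1}-\rho_j)\ge-\xi\rho_J\ge-\xi\psi_J .
\]
Moreover, $\frac12-2\xi\le\sum_jh_j\le\frac12$, and $\psi_0\ge f(\ux/2)\ge f(\ux)/2$ by up-concavity. Thus
\begin{equation}\label{psi}
(1+\xi)\psi_J\ge\frac{f(\ux)}2+\Big(\frac12-2\xi\Big)\OPT-\frac{\mathcal E_N}{2\mu}.
\end{equation}

\emph{The output.} Let $s=\tau_J+c_0$. Then $\hat x=x_J+s\ux$ lies in $\frac12\ux+\frac12\C\subseteq\C$, and $\one-\hat x\ge\mu\one$. It follows that $\hat x-x_J\le\frac s{s+\mu}(\one-x_J)$. Lemma~\ref{lem:basic}(i) and $R_J\ge\xi/2$ give
\[
f(\hat x)\ge\frac\mu{\mu+s}f(x_J)=\mu\psi_J\frac{R_J}{R_J+\xi^2}\ge\frac{\mu\psi_J}{1+2\xi}.
\]
Using \eqref{psi}, and then \eqref{scale} with $\xi\le1/10$, we conclude that
\begin{align*}
f(\hat x)&\ge\frac\mu2\big[(1-3\xi)f(\ux)+(1-7\xi)\OPT\big]-\frac{\mathcal E_N}2\\
&\ge\frac{1-m}4\OPT-3\xi LD^2-\frac{\mathcal E_N}2\ \ge\ \frac{1-m}4\OPT-\epsilon .\tag*{\qedsymbol}
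\end{align*}

\subsection{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}
View the algorithm in continuous time. At $t_j$, the point $X$ jumps by $h(v'-v)$. Between these times it moves with velocity $v$. Thus $X(t)=hv(t)+\int_h^tv(s)\,ds\in t\C$. The point $x=(\ux+X)/(1+t)$ therefore lies in $\C$, and $\|x\|_\infty\le\frac{m+t}{1+t}$. Define
\[
\Phi(X,t)=\frac{(1+t)^2}4f\Big(\frac{\ux+X}{1+t}\Big),\qquad\Psi=\Phi(X,t)-\frac\lambda2\|v-y\|^2 .
\]
The gradient of $\Phi$ in $X$ is $\nabla\Phi=\frac{1+t}4g(x)$, which is $L/4$-Lipschitz in $X$. By \eqref{tangent} and Lemma~\ref{lem:basic}(i),
\[
2f(x)+\ip{g(x)}{y-x}\ge f(x\vee y)+f(x\wedge y)\ge(1-\|x\|_\infty)\OPT .
\]
Hence, for $t\in[0,1]$ and $X\in t\C$,
\begin{equation}\label{drift}
\partial_t\Phi+\ip{\nabla\Phi}y=\frac{1+t}4\big[2f(x)+\ip{g(x)}{y-x}\big]\ge\frac{1-m}4\OPT .
\end{equation}

Consider a jump, and put $d=v'-v$ and $\zeta=G-\nabla\Phi$. Smoothness shows that $\Phi$ increases by at least $h\ip{\nabla\Phi}d-Lh^2\|d\|^2/8$. The projection satisfies
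\[
h\ip G{y-v'}\le\tfrac\lambda2\big(\|v-y\|^2-\|v'-y\|^2-\|d\|^2\big).
\]
Since $\lambda\ge Lh^2/2$, the jump of $\Psi$ is at least
\[
h\ip G{y-v}-h\ip\zeta d+\tfrac\lambda4\|d\|^2\ge h\ip G{y-v}-h^2\|\zeta\|^2/\lambda .
\]
Its conditional mean is at least $h\ip{\nabla\Phi}{y-v}-h^2\sigma^2/(4\lambda)$.

For the jump at $t_0=h$, smoothness gives
\[
\Phi(h\ux,h)+h\ip{\nabla\Phi(h\ux,h)}{y-\ux}\ge\Phi(hy,h)-Lh^2D^2/8 .
\]
Integrating \eqref{drift} along $X=ty$ gives $\Phi(hy,h)\ge h\frac{1-m}4\OPT$.

The later jumps occur at rate $1/h$. The left limits of $\ip{\nabla\Phi}{y-v}$ form a bounded predictable process, so the Poisson compensation formula gives
\[
\E\sum_{j=1}^Mh\ip{\nabla\Phi}{y-v}(t_j-)=\E\int_h^1\ip{\nabla\Phi}{y-v}\,dt .
\]
Between jumps, $\Psi$ has derivative $\partial_t\Phi+\ip{\nabla\Phi}v$. These two contributions add up to the integral over $[h,1]$ of the left side of \eqref{drift}. The expected number of jumps is $1+T(1-h)=T$. Since $f(\hat x)=\Phi(X(1),1)\ge\Psi(1)$,
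\[
\E f(\hat x)\ge\frac{1-m}4\OPT-\frac{\lambda D^2}2-\frac{Lh^2D^2}8-\frac{h\sigma^2}{4\lambda}.
\]
By the choice of $\lambda$, the three error terms sum to at most $\frac38LD^2h^2+\frac34\sigma D\sqrt h$.\qed

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}
\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:bessel}
Let $I$ be finite, let $\omega$ be uniform on $[w]^I$, and let $a:[w]^I\to[0,1]$. Then
\[
\sum_{u\in I}\sum_{j\in[w]}\big(\E[a\mid\omega_u=j]-\E a\big)^2\le w .
\]
\end{lemma}
\begin{proof}
The functions $\E[a\mid\omega_u]-\E a$ are projections of $a$ onto mutually orthogonal subspaces. By Bessel's inequality, their second moments sum to at most $\E a^2\le1$.
\end{proof}

The next lemma is a form of the smoothing argument of \citet{Von} that keeps track of the Hessian norm. For $z=(z^1,\dots,z^K)$, let $\bar z$ be the mean of the blocks, and put $\Delta(z)=(\sum_j\|z^j-\bar z\|^2)^{1/2}$.

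\begin{lemma}\label{lem:smooth}
Given $n_0$, $K$ and $L_0,\beta>0$, there are $\varrho>0$ and a smooth function $Q:[0,1]^{n_0}\to[0,\beta]$ with the following property. Let $h$ be a nonnegative, $C^2$, $L_0$-smooth DR-submodular function on $[0,1]^{n_0}$. Then there is a nonnegative $2L_0$-smooth DR-submodular function $F$ on $([0,1]^{n_0})^K$ of the form
\[
F(z)=\chi\sum_jh(z^j)+(1-\chi)Kh(\bar z)+Q(\bar z).
\]
Here $\chi=\chi(\Delta(z))\in[0,1]$ equals $0$ if $\Delta(z)\le\varrho$, and equals $1$ if $\Delta(z)\ge1/2$.
\end{lemma}
\begin{proof}
Fix $\nu>0$. Stretching a smooth step function in the variable $\ln s$ gives a number $\varrho>0$ and a cutoff $\chi(s)$ as above with $|s\chi'|\le\nu$ and $|s^2\chi''|\le\nu$. The gradient and Hessian of $\chi(\Delta(z))$ have norms at most $\nu/\Delta$ and $\nu/\Delta^2$.

The function $P(z)=\sum_jh(z^j)-Kh(\bar z)$ satisfies $|P|\le L_0\Delta^2/2$ and $\|\nabla P\|\le L_0\Delta$. Hence the Hessian of $Kh(\bar z)+\chi P$ is a convex combination of the Hessians of $\sum_jh(z^j)$ and $Kh(\bar z)$, plus a matrix of norm at most $3\nu L_0$. These two Hessians have nonpositive entries and norm at most $L_0$.

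Take $Q(\bar z)=\frac32\nu L_0K^2(n_0^2-\ip\one{\bar z}^2)$. Every entry of its Hessian in $z$ equals $-3\nu L_0$, so $F$ is DR-submodular. For small $\nu$, depending only on $n_0,K,L_0,\beta$, we have $Q\le\beta$ and $\|\nabla^2F\|\le2L_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Notation in this proof is independent of Appendix~\ref{app:stage}. For an integer $q$ to be chosen, put
\[
d=(T+1)q,\qquad K=\Big\lceil\frac{2d}{1-m}\Big\rceil,\qquad\tau=\frac1{64Kd},\qquad w=\frac6\tau,\qquad\beta=\frac{1-m}{64d}.
\]
Choose $q=O(\log\frac{2T}{1-m})$ so that $(Tdw^3+32)2^{-q}\le\beta/2$.

\emph{Step 1: a function with a hidden path.} Take a complete binary tree of depth $d$ with set of internal nodes $I$, and let $\Omega=[w]^I$. If $v$ is the left child of $u$, put $S_v=\{\omega\in\Omega:\omega_u=1\}$. If it is the right child, put $S_v=\{\omega\in\Omega:\omega_u=2\}$. Each set has $M_0=|\Omega|/w$ elements, and siblings have disjoint sets.

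A \emph{block} is a vector $(a_1,\dots,a_d,b)$ with $a_l\in[0,1]^\Omega$ and $b\in[0,1]^{M_0}$. Let $n_0$ be its dimension. Write $\bar a_l$ and $\bar b$ for the means of the entries, and $a_l(v)$ for the mean of $a_l$ on $S_v$.

Fix two nondecreasing $C^2$ functions on $[0,\infty)$. The function $\pi$ is convex, vanishes on $[0,\tau]$, has slope $1$ on $[2\tau,\infty)$, and satisfies $\pi''\le2/\tau$. Thus $s-2\tau\le\pi(s)\le s$. The function $\phi$ is concave, equals the identity on $[0,1]$, is constant on $[2,\infty)$, and satisfies $|\phi''|\le2$. Thus $\phi(s)\le s$.

For a leaf $\ell$, let $v_l$ be its ancestor at depth $l$, and let $v_l'$ be the sibling of $v_l$. Define
\[
A_\ell(a)=\frac1d\sum_{l=1}^d\phi\big(w\bar a_l-\pi(a_l(v_l'))\big),\qquad h_\ell(a,b)=(1-\bar b)A_\ell(a).
\]
Each argument of $\phi$ vanishes at $0$, has partial derivatives in $[0,1/M_0]$, and has nonpositive second derivatives. So $A_\ell$ is nonnegative, monotone and DR-submodular. It follows that $h_\ell$ is nonnegative and DR-submodular.

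The squared gradient norm and the Hessian norm of each argument are at most $w/M_0$. The levels use disjoint variables, so $\|\nabla^2A_\ell\|\le3w/(dM_0)$ and $\|\nabla A_\ell\|^2\le w/(dM_0)$. Since $\|\nabla\bar b\|^2=1/M_0$ and $w\ge d$, the function $h_\ell$ is $L_0$-smooth with $L_0=4w/(dM_0)$.

\emph{Step 2: the instances.} Let $\varrho$, $Q$ and $F_\ell$ be given by Lemma~\ref{lem:smooth} for $h_\ell$. Note that $\varrho$ and $Q$ do not depend on $\ell$. Choose an integer $M$ with $(T+1)Kn_0/(\varrho^2M)\le\beta/2$.

A point $x$ consists of blocks $x^\iota$ indexed by $\iota\in[K]^M$. For $J\in[M]$ and $j\in[K]$, let $z_J^j(x)$ be the mean of the $M_1=K^{M-1}$ blocks with $\iota_J=j$. Define
\[
f_{\ell,J}(x)=F_\ell\big(z_J^1(x),\dots,z_J^K(x)\big).
\]
This function is nonnegative, DR-submodular and $L$-smooth with $L=2L_0/M_1$. The mean of the $z_J^j(x)$ is the mean $\bar x$ of all blocks, which does not depend on $J$.

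Let $\ux$ have $a=0$ and $b=m\one$ in every block. Let $y_{\ell,J}$ have $a_l=\one_{S_{v_l}}$ and $b=0$ in the blocks with $\iota_J=1$, and $a=0$ and $b=\one$ in the others. Let $\C$ be the convex hull of $\ux$ and all the points $y_{\ell,J}$. On $\C$ the mean of the $b$-entries is at least $m$, so $\min_{x\in\C}\|x\|_\infty=m$. The generators are nonnegative and have squared norm at most $2KM_0M_1$. Hence $D^2\le4KM_0M_1$, and
\begin{equation}\label{LD}
LD^2\le\frac{32wK}d=O\Big(\frac{d^2}{(1-m)^2}\Big).
\end{equation}
At $y_{\ell,J}$ we have $\Delta(z_J)\ge1/2$ and $h_\ell(z_J^1)=1$. Thus $\OPT\ge1$ for every instance.

\emph{Step 3: values on $\C$.} For each $x\in\C$, fix a representation as a convex combination of the generators. Let $1-s$ be the weight of $\ux$. Let $\lambda(v)$ be the total weight of the points $y_{\ell',J'}$ whose leaf $\ell'$ is in the subtree of $v$. The mean block $\bar x$ satisfies
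\[
w\bar a_l=\frac sK,\qquad a_l(v_l')\ge\frac{\lambda(v_l')}K,\qquad1-\bar b\le(1-m)\Big(1-s+\frac s{2d}\Big).
\]
Since $h_\ell(a,b)\le\frac1d\sum_lw\bar a_l$, we have $f_{\ell,J}\le1+\beta\le2$ on $\C$. Since $\sum_l\lambda(v_l')=s-\lambda(\ell)$, the mean block also satisfies
\[
KA_\ell\le s-\frac{s-\lambda(\ell)}d+2K\tau=s\Big(1-\frac1d\Big)+\frac{\lambda(\ell)+1/32}d .
\]
Moreover,
\[
s\Big(1-s+\frac s{2d}\Big)\Big(1-\frac1d\Big)\le\frac{1-1/d}{4(1-1/(2d))}\le\frac14-\frac1{8d}.
\]
Consequently, if $\Delta(z_J(x))<\varrho$ and $\lambda(\ell)\le1/32$, then
\begin{equation}\label{bad}
f_{\ell,J}(x)\le(1-m)\Big(\frac14-\frac1{16d}\Big)+\beta=\frac{1-m}4-3\beta .
\end{equation}

\emph{Step 4: a reference run.} Draw $\ell$ and $J$ independently and uniformly, and fix the algorithm's random bits. Let $h^{(i)}$ be $h_\ell$ with the $\pi$-terms removed at all levels $l>iq$. In the \emph{reference run}, query $i$ is answered with the value and gradient of $Kh^{(i)}(\bar x)+Q(\bar x)$. If the answers become inconsistent with every instance, let the algorithm stop and return $\ux$.

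This run does not depend on $J$. Its $i$th query depends on $\ell$ only through $v_{(i-1)q}$, and its output only through $v_{Tq}$. Consider three events.
\begin{enumerate}
\item[(a)] Some query or the output has $\Delta(z_J)\ge\varrho$. Applying Lemma~\ref{lem:bessel} to each of the $n_0$ entries gives $\sum_J\Delta(z_J(x))^2\le Kn_0$ for every $x$. So this event has probability at most $(T+1)Kn_0/(\varrho^2M)\le\beta/2$.
\item[(b)] For some $i$ and some $l>iq$, the mean block of query $i$ has $w\bar a_l\le3$ and $a_l(v_l')\ge\tau$. In this case $a_l(v_l')-\bar a_l\ge\tau/2$. By Lemma~\ref{lem:bessel}, at most $4w/\tau^2\le w^3$ nodes have such a deviation. Given $v_{(i-1)q}$, the node $v_l'$ is uniform on at least $2^q$ nodes. So this event has probability at most $Tdw^32^{-q}$.
\item[(c)] The output has $\lambda(\ell)>1/32$. At most $32$ leaves have such a weight, and $\ell$ is uniform on $2^q$ leaves given $v_{Tq}$. So this event has probability at most $32\cdot2^{-q}$.
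\end{enumerate}
With probability at least $1-\beta$, none of these events occurs. Consider then query $i$ and a level $l>iq$. If $w\bar a_l>3$, the argument of $\phi$ exceeds $2$ with or without the $\pi$-term. Otherwise $a_l(v_l')<\tau$, and the $\pi$-term vanishes near the query. Since also $\Delta(z_J)<\varrho$, the function $f_{\ell,J}$ agrees with the reference function near query $i$. By induction, the run on $f_{\ell,J}$ equals the reference run, and its output satisfies \eqref{bad}.

Averaging over $\ell$, $J$ and the random bits gives
\[
\E f_{\ell,J}(\hat x)\le\frac{1-m}4-3\beta+2\beta=\frac{1-m}4-\beta .
\]
Some instance therefore satisfies $\E f(\hat x)\le\frac{1-m}4\OPT-\beta$. By \eqref{LD}, $\beta=\Omega((1-m)^3LD^2/d^3)$. Since $d=O(T\log\frac{2T}{1-m})$, the theorem follows.\qed

\end{document}
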